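# Self-Corrected Sparse Recovery when Features Are Redundant and Their Noise Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression is biased when its features are noisy. The standard corrections need the noise variances, duplicated features, or designated instruments. We study the problem with none of these, for noise that is uncorrelated across features and has unknown, unequal variances. What takes their place is *redundancy*: every combination of a few features should be correlated with the remaining ones. For Gaussian data with a nonsingular clean covariance, redundancy of order $s$ is necessary to identify all $s$-sparse vectors, and order $2s$ is sufficient. For subgaussian data with redundancy of constant strength and order $Cs$, we give a polynomial time algorithm that converges geometrically to squared error $O(\frac{s\log d}{n}(1+\frac{d^2}{n^2}))$, once this quantity is below a small constant. Here $d$ is the dimension and $n$ is the sample size. For $d\ge Cs\log^2 d$, a minimax lower bound shows that the resulting sample complexity $s^{1/3}d^{2/3}$ is optimal up to logarithms. Both bounds extend to bounded spectra, stronger redundancy and unlabeled data.

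## 1 Introduction

An $s$-sparse vector in dimension $d$ can be recovered from about $s\log d$ observations when the feature matrix satisfies the Restricted Isometry Property (R.I.P.). This guarantee assumes that the features are measured exactly. When they are noisy, the least squares gradient has a bias that does not shrink with the sample size. The bias can be subtracted if the noise variances are known [Loh and Wainwright, 2012], but they seldom are.

[Lin *et al.*, 2015] observed that correlation among features can supply the missing information. In their model each clean feature is observed through a cluster of noisy copies. The spread of a cluster reveals its noise level, and their *density correction* is consistent with $O(s^2\log d)$ samples. This requires exact copies with uncorrelated noise. The density is undefined for a feature without a copy, and it is biased when the copies share part of their noise.

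In this paper we ask the general question behind their result. Which correlations make consistent sparse recovery possible under unknown noise, and how many samples does it take?

The first answer is a condition that we call redundancy. Every combination of a few features must be correlated with some combination of the others. The latter may involve all remaining features, so each pairwise correlation can be far too small to detect. No clusters, low rank structure or upper bound on the spectrum is required. Orthogonal features, the ideal case for R.I.P., are not redundant, and for Gaussian data they make recovery impossible.

The second answer is a new sample complexity. The table gives the number of labels needed for constant accuracy, up to logarithmic factors. It refers to Gaussian data with bounded signal and noise, redundancy of constant strength and order $Cs$, and $d\ge Cs\log^2d$.

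| Setting | Labels |
|---|---|
| Noise variances known (earlier work) | $s$ |
| Unknown noise, bounded feature spectrum | $\sqrt{sd}$ |
| Unknown noise, arbitrary feature spectrum | $s^{1/3}d^{2/3}$ |
| The same, with $N\ge s^{1/3}d^{2/3}$ instances that need not all be labeled | $s(1+d^2/N^2)$ |

We prove upper and lower bounds for the last three rows. Recovery is thus possible with far fewer instances than features. On the other hand, not knowing the noise raises the dependence on $d$ from logarithmic to polynomial, even when the support is given.

Section 2 discusses earlier work. Section 3 sets up the model and studies identifiability. Section 4 describes the algorithm, and section 5 proves its guarantee and the lower bound. Section 6 states what remains open.

## 2 Related Work

Corrected versions of the Lasso and the Dantzig selector reach squared error $O(s\log d/n)$ when the noise covariance is known or can be estimated separately [Loh and Wainwright, 2012; Belloni *et al.*, 2017]. The selector of [Rosenbaum and Tsybakov, 2010] needs only a bound on the noise, but its error bound does not vanish at a fixed noise level. [Chen and Caramanis, 2013] recover the support without knowing the noise, and use side information to estimate the coefficients. Factor methods [Bai and Ng, 2010; Agarwal *et al.*, 2021] need a low rank structure that can be estimated from the sample.

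Using other noisy variables as instruments is a classical idea [Madansky, 1964]. [Kang *et al.*, 2016] and [Gautier and Rose, 2021] use sparsity when it is unknown which instruments are valid, and our identification argument is of the same kind. The latter paper constrains each sample moment separately, as in [Candès and Tao, 2007]. We need to pool moments that are individually below the sampling error.

The tools for pooling come from the study of many weak instruments. They are sample splitting [Angrist and Krueger, 1995] and ridge weighting [Hansen and Kozbur, 2014]. Square root thresholds in the number of instruments are due to [Chao and Swanson, 2005; Mikusheva and Sun, 2022]. These works take the valid instruments as given and estimate a few coefficients. A related square root threshold appears in [Kong and Valiant, 2018].

The exponent $2/3$ has a counterpart in testing the closeness of two discrete distributions. There heavy elements mask light ones [Batu *et al.*, 2013], and the remedy is to flatten them with a preliminary sample [Diakonikolas and Kane, 2016]. Large eigenvalues play the same role here. To our knowledge, the minimax rate for sparse regression with unknown feature noise under a redundancy condition has not been determined before.

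## 3 Notations and Backgrounds

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^{\mathrm T}Av$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Throughout, $d\ge3$.

An instance is generated by

$$x=\bar x+\epsilon\in\mathbb R^d,\qquad y=\bar x^{\mathrm T}w_*+\xi,\qquad \|w_*\|_0\le s. \tag{1}$$

The clean features $\bar x$ and the noise $\epsilon$ are centered and unobserved. We assume $\mathrm E\,\bar x\epsilon^{\mathrm T}=0$ and $\mathrm E\,\bar x\xi=\mathrm E\,\epsilon\xi=0$. Let $\Sigma$ and $D$ be the covariances of $\bar x$ and $\epsilon$. Both are unknown, and $D$ is diagonal. The observed covariance $\Gamma=\Sigma+D$ is normalized so that $\Gamma_{jj}\le1$. Let $\Lambda$ be an upper bound on $\|\Gamma\|_2$. The choice $\Lambda=d$ is always valid.

The data are subgaussian: for all $v$,

$$\|x^{\mathrm T}v\|_{\psi_2}\le K\|v\|_\Gamma,\qquad \|y-x^{\mathrm T}w_*\|_{\psi_2}\le K\sigma. \tag{2}$$

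Here $\sigma$ only bounds the overall scale. For Gaussian data with $\|w_*\|\le1$ and $\mathrm{Var}\,\xi\le1$, we may take $K=2$ and $\sigma=\sqrt2$ whatever $D$ is. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

We observe $3N$ independent instances, of which $3n$ are labeled, with $N\ge n$. The factor 3 simplifies the notation. A fully labeled sample has $N=n$.

Before estimating $w_*$ we must know when the distribution of $(x,y)$ determines it. Call a nonzero vector $v$ *isolated on $U$* if both $v$ and $\Sigma v$ are supported on $U$. This means that $\bar x^{\mathrm T}v$ is uncorrelated with every feature outside $U$.

**Proposition 1.** *(a) If no vector is isolated on a set of size at most $2s$, then every model (1) with the same second moments of $(x,y)$ has the same $w_*$.*

*(b) Let $\Sigma\succ0$ have diagonal entries below 1. If some vector is isolated on a set of size at most $s$, then there are two Gaussian models (1), one of them with clean covariance $\Sigma$, that have different $w_*$ and the same law of $(x,y)$.*

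*Proof.* Every model satisfies $\mathrm E\,xy=\Gamma w_*-Dw_*$. If $(w,D)$ and $(w',D')$ give the same moments, then $\Gamma(w'-w)=D'w'-Dw$. The right side is supported on the union $U$ of the two supports. Hence $w'-w$ is zero or isolated on $U$, which proves (a).

For (b), let $v$ be isolated on $U$. Take $w=\mathbf 1_U$, $\mathrm{Var}\,\xi=1$, and $D$ a small positive multiple of $I$. For small $t\ne0$ put $w'=w+tv$. Let $E$ be the diagonal matrix supported on $U$ with $Ew'=t\Sigma v$. Set

$$\Sigma'=\Sigma-E,\qquad D'=D+E,\qquad \mathrm{Var}\,\xi'=1+\|w\|_\Sigma^2-\|w'\|_{\Sigma'}^2 .$$

These are positive for small $t$. Since $\Sigma'w'=\Sigma w$, the two models give $(x,y)$ the same covariance. □

Thus uniform recovery requires that no sparse vector be isolated. The next section turns a quantitative form of this requirement into an algorithm.

## 4 Self-Corrected Sparse Recovery

Take three disjoint groups of instances. Groups 0 and 1 have $N$ instances each, and their labels are not used. Group 2 has $n$ labeled instances. Let $\hat\Gamma_k$ be the average of $xx^{\mathrm T}$ over group $k$, and let $\hat b$ be the average of $xy$ over group 2.

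At $w_*$, the least squares gradient $\hat\Gamma_2w-\hat b$ has expectation $u_*=Dw_*$. Density correction estimates $D$ and subtracts this bias. We instead use the fact that the bias is itself sparse, with

$$|u_{*,j}|\le|w_{*,j}|\quad\text{for all } j. \tag{3}$$

We treat it as a second unknown and define the corrected gradient

$$q(w,u)=\hat\Gamma_2w-\hat b-u .$$

When $w\ne w_*$, redundancy prevents a sparse $u$ from cancelling the mean of $q$. But this evidence may be spread over all $d$ coordinates, so it must be pooled. We pool it with weights from group 1, which are independent of $q$. Directions of large variance would dominate the error of the pooled sum. We damp them using group 0, through

$$W=(\hat\Gamma_0+\kappa I)^{-1},\qquad \kappa=\max\{1,d/N\}.$$

**Algorithm 1** Self-Corrected Sparse Recovery

1. **Input:** the data, the sparsity $s$, a radius $R_0\ge\|w_*\|$, a tolerance $\lambda$, and the number of iterations.
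2. Set $w_0=0$.
3. **For** $t=1,2,\dots$, let $T=\mathrm{supp}(w_{t-1})$ and $R=2^{-(t-1)}R_0$. Find $(w,u)$ such that, with $q=q(w,u)$,

$$\|w-w_{t-1}\|\le R,\qquad \|u_{T^c}\|\le R,\qquad \|w-w_{t-1}\|_1+\|u_{T^c}\|_1\le3\sqrt s\,R, \tag{4}$$

$$\|\hat\Gamma_1Wq\|_\infty\le\lambda,\qquad \|Wq\|_\infty\le\lambda,\qquad \|(W_{TT})^{-1/2}(Wq)_T\|\le\sqrt s\,\lambda. \tag{5}$$

4. Let $w_t$ keep the $s$ entries of $w$ of largest magnitude. If no such pair exists, let $w_t=w_{t-1}$. **End for.**
5. **Output:** the last iterate.

Each iteration is a second order cone program in $2d$ variables. The last constraint in (5) is equivalent to $|z^{\mathrm T}Wq|\le\sqrt s\lambda\|z\|_W$ for all $z$ supported on $T$. Constraint (4) leaves the bias free on the current support and forces it to be small elsewhere, as (3) permits.

## 5 Theoretical Analysis

Fix $\delta\in(0,1)$ and let $\ell=\log(20d/\delta)$. For a bounded set $V\subset\mathbb R^d$ and a standard Gaussian vector $g$, put

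$$\mathrm{rad}(V)=\sup_{v\in V}\|v\|_\Gamma,\qquad \mathrm{wid}(V)=\mathrm E\sup_{v\in V}|g^{\mathrm T}\Gamma^{1/2}v| .$$

We use two known concentration facts. The first is the matrix deviation inequality [Liaw *et al.*, 2017]. The second is Bernstein's inequality for products of subgaussian variables [Vershynin, 2018].

**Lemma 1.** *(a) Let $\hat\Gamma$ be the average of $M$ independent copies of $xx^{\mathrm T}$. For a fixed bounded set $V$, with probability at least $1-2e^{-\ell}$,*

$$\sup_{v\in V}\big|\|v\|_{\hat\Gamma}-\|v\|_\Gamma\big|\le C\,\frac{\mathrm{wid}(V)+\sqrt\ell\,\mathrm{rad}(V)}{\sqrt M}.$$

*(b) For fixed $a$ and $0<t\le n$, with probability at least $1-2e^{-t}$, we have $|a^{\mathrm T}q(w_*,u_*)|\le C\sigma\|a\|_\Gamma\sqrt{t/n}$.*

Our only structural assumption is the following.

**Definition 1.** *Let $0<\gamma\le1\le\rho$. The covariance $\Sigma$ is $(m,\gamma,\rho)$-redundant if, for every $U$ with $|U|\le m$ and every nonzero $v$ supported on $U$, there is a nonzero $a$ supported outside $U$ with*

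$$a^{\mathrm T}\Sigma v\ge\gamma\,\|a\|_{\Sigma+\rho I}\,\|v\|_{\Sigma+I}.$$

For $\rho=1$ this says that $x^{\mathrm T}v$ and $x^{\mathrm T}a$ would have correlation at least $\gamma$ if all noise variances were 1. It holds for some $\gamma>0$ exactly when no vector is isolated on a set of size at most $m$. To see this, take $a=(\Sigma v)_{U^c}$ and use compactness. A larger $\rho$ means that the correlation survives noise of variance $\rho$ on the outside features. Thus $\rho$ plays the role of a cluster size.

**Remark 1.** Overcomplete features are redundant. Let $\Sigma=A^{\mathrm T}A+\Psi$ with $A\in\mathbb R^{r\times d}$ and $0\preceq\Psi\preceq I$. Suppose that $\|v\|/2\le\|Av\|\le\|v\|$ for all $m$-sparse $v$, and that $AA^{\mathrm T}\succeq(\rho+1)I$ with $\rho\ge16$. Then $A_{U^c}A_{U^c}^{\mathrm T}\succeq\rho I$, so some $a$ supported outside $U$ has $Aa=Av$ and $\|a\|\le\|Av\|/\sqrt\rho$. It satisfies

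$$a^{\mathrm T}\Sigma v\ge\tfrac12\|Av\|^2,\qquad \|a\|_{\Sigma+\rho I}\le\tfrac32\|Av\|,\qquad \|v\|_{\Sigma+I}\le3\|Av\| .$$

Hence $\Sigma$ is $(m,1/9,\rho)$-redundant.

The price of not knowing the noise will be the factor

$$\Pi=1+\frac{d}{N\rho^2}\min\Big\{\Lambda,\frac dN\Big\}.$$

We also write $\tau=\min\{1,\Lambda/\kappa\}$ and $m(s,\gamma)=\lceil 5\cdot10^4\,s/\gamma^2\rceil$. We have not tried to optimize constants.

**Theorem 1.** *There are constants $C_1,C_2,C_3$, depending only on $K$, with the following property. Assume (1) and (2), and let $\Sigma$ be $(m(s,\gamma),\gamma,\rho)$-redundant. Let $n\ge C_2\Pi s\ell/\gamma^4$ and $\lambda=C_1\sigma\sqrt{\tau\ell/n}$. Then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $t$,*

$$\|w_t-w_*\|\le2^{-t}R_0+\frac{C_3\,\sigma}{\gamma^2}\sqrt{\frac{\Pi\,s\,\ell}{n}} .$$

The algorithm does not need $D$, $\gamma$ or $\rho$. When $N\ge d/\rho$ we have $\Pi\le2$, and the rate is the one obtained with known noise. In Remark 1, if $\rho$ and $\Lambda$ are both of order $d/r$, then $\Pi=O(1+r/N)$. About $s\ell+\sqrt{sr\ell}$ instances then suffice, which can be far fewer than the number $r$ of factors.

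**Remark 2.** Model (1) asks only that $\xi$ be uncorrelated with the features, so Theorem 1 also covers unknown links. Let $\bar x$ and $\epsilon$ be independent Gaussian vectors. Let $y$ be bounded and depend on them only through $\bar x^{\mathrm T}w^\circ$, with $w^\circ$ $s$-sparse. Then (1) holds with $w_*=c^\circ w^\circ$, where $c^\circ=\mathrm E[y\,\bar x^{\mathrm T}w^\circ]/\|w^\circ\|^2_\Sigma$ [Brillinger, 1982]. The direction of $w^\circ$ is recovered whenever $c^\circ\neq0$.

The next theorem shows that no estimator avoids the factor $\Pi$. Let $\mathcal G(\gamma,\rho,\Lambda)$ be the class of centered Gaussian models (1) in which $\|w_*\|\le1$, $\mathrm{Var}\,\xi\le1$, $\Gamma_{jj}\le1$, $\|\Gamma\|_2\le\Lambda$, and $\Sigma$ is $(m(s,\gamma),\gamma,\rho)$-redundant.

**Theorem 2.** *There are absolute constants $\gamma_0,c,C>0$ such that the following holds. Let $1\le\rho\le\Lambda$ and $\min\{N,d/\rho\}\ge Cs\log d$. For every estimator $\hat w$ there is a model in $\mathcal G(\gamma_0,\rho,\Lambda)$ under which, with probability at least $1/8$,*

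$$\|\hat w-w_*\|^2\ge c\min\Big\{1,\frac{\Pi\,s}{n}\Big\}.$$

*This remains true if the estimator is told the support of $w_*$.*

**Corollary 1.** *Let $N=n$ and $d\ge Cs\log^2d$. Over $\mathcal G(\gamma_0,1,d)$, Algorithm 1 reaches any fixed accuracy with probability $0.9$ from $n=O(s^{1/3}d^{2/3}\log^{1/3}d)$. If $n\le s^{1/3}d^{2/3}$, every estimator has error at least $c$ with probability at least $1/8$ on some model of this class. Over $\mathcal G(\gamma_0,1,1)$ the same statements hold with $O(\sqrt{sd\log d})$ and $\sqrt{sd}$.*

*Proof.* In the first class $\Pi=1+d^2/n^2$. In the second $\Pi\le1+d/n$, with equality for $n\le d$. Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 2 at the largest allowed $n$ and note that an estimator may discard instances. □

We prove Theorem 1 through two lemmas. The first extends redundancy from sparse vectors to vectors of small $\ell_1$ norm, by Maurey's sampling argument [Pisier, 1981].

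**Lemma 2.** *Let $\Sigma$ be $(m,\gamma,\rho)$-redundant, and let $k$ be a positive integer with $s+2k\le m$. For all $v,z'$ and all $s$-sparse $z$,*

$$\|\Gamma v-z-z'\|_{(\Sigma+\rho I)^{-1}}\ge\gamma\|v\|_{\Sigma+I}-\frac{3(\|v\|_1+\|z'\|_1)}{\sqrt k}.$$

*Proof.* Assume $v\neq0$. Average $k$ independent copies of the random vector that equals $\|v\|_1\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. This vector has mean $v$, and $\|e_j\|^2_{\Sigma+I}\le2$. Hence some $k$-sparse $v'$ satisfies

$$\|v-v'\|_{\Sigma+I}\le\sqrt{2/k}\,\|v\|_1 .$$

If $v'=0$, the claimed lower bound is negative and we are done. Otherwise let $U$ consist of the supports of $v'$ and $z$ and the $k$ largest coordinates of $z'$. Then $|U|\le m$ and $\|z'_{U^c}\|\le\|z'\|_1/\sqrt k$.

Take $a$ from Definition 1 for $U$ and $v'$, scaled so that $\|a\|_{\Sigma+\rho I}=1$. Since $a$ vanishes on $U$, we have $a^{\mathrm T}z=a^{\mathrm T}Dv'=0$. Using $\Gamma\preceq\Sigma+I\preceq\Sigma+\rho I$,

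$$\begin{aligned}a^{\mathrm T}(\Gamma v-z-z')&=a^{\mathrm T}\Sigma v'+a^{\mathrm T}\Gamma(v-v')-a^{\mathrm T}z'_{U^c}\\&\ge\gamma\|v\|_{\Sigma+I}-2\|v-v'\|_{\Sigma+I}-\|z'_{U^c}\| .\end{aligned}$$

The Cauchy–Schwarz inequality finishes the proof. □

The second lemma controls the sampling error uniformly over supports. Put $\beta=\sqrt{\tau s\ell/n}$, so that $\sqrt s\lambda=C_1\sigma\beta$.

**Lemma 3.** *If $n\ge Cs\ell$ and $C_1$ is large enough, the following hold with probability at least $1-\delta$.*

*(a) $c(\Gamma+\kappa I)\preceq W^{-1}\preceq C(\Gamma+\kappa I)$.*

*(b) The vector $q(w_*,u_*)$ satisfies (5) for every $T$ with $|T|\le s$.*

*(c) For all $v,z'$ and all $s$-sparse $z$,*

$$\Big|(\hat\Gamma_1v-z-z')^{\mathrm T}W(\hat\Gamma_2v-z-z')-\|\Gamma v-z-z'\|_W^2\Big|\le C\beta L^2,$$

*where $L=\max\{\|v\|_{\Sigma+I},\ \|z'\|,\ \|z\|_W,\ (\|v\|_1+\|z'\|_1)/\sqrt s\}$.*

*Proof.* For (a), apply Lemma 1(a) to group 0 and the ellipsoid $\{\|v\|_\Gamma^2+A^2\kappa\|v\|^2\le1\}$, where $A$ is a large constant. Its radius is at most 1. Its width is at most $\sqrt{\mathrm{tr}\,\Gamma/(A^2\kappa)}\le\sqrt N/A$. Since $N\ge C\ell$, homogeneity gives

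$$\big|\|v\|_{\hat\Gamma_0}-\|v\|_\Gamma\big|\le\tfrac12\big(\|v\|_\Gamma+A\sqrt\kappa\|v\|\big)\quad\text{for all }v,$$

which implies (a).

From now on condition on group 0, and let $G=\Gamma^{1/2}W\Gamma^{1/2}$. By (a) and $W\preceq I/\kappa$,

$$\|G\|_2\le C\tau,\qquad \mathrm{tr}\,G\le d/\kappa\le N,\qquad \|G\|_F^2\le C\tau N. \tag{6}$$

Call a set *$\alpha$-small* if its radius is at most $\alpha$ and its width is at most $\alpha\sqrt{s\ell}$. The parameters add under Minkowski sums. Let $V$ and $V'$ be fixed symmetric sets that are $\alpha$-small and $\alpha'$-small, and let $M\ge s\ell$. Apply Lemma 1(a) to $V/\alpha+V'/\alpha'$ and polarize. With probability at least $1-2e^{-\ell}$,

$$\sup_{a\in V,\ v\in V'}|a^{\mathrm T}(\hat\Gamma-\Gamma)v|\le C\alpha\alpha'\sqrt{s\ell/M}. \tag{7}$$

We work with three sets:

$$\begin{aligned}V_0&=\{v:\|v\|_\Gamma\le1,\ \|v\|_1\le\sqrt s\},\\ V_1&=\{z':\|z'\|\le1,\ \|z'\|_1\le\sqrt s\},\\ V_2&=\{z:\|z\|_W\le1,\ \|z\|_0\le s\}.\end{aligned}$$

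If a linear image $BV_i$ has radius at most $\alpha$, then it is $C\alpha$-small. For $i=0,1$, the set $V_i$ contains every $e_j$, and the width is at most $\sqrt s\,\mathrm E\max_j|g^{\mathrm T}\Gamma^{1/2}Be_j|$. For $i=2$, the image lies in a union of $d^s$ subspaces of dimension at most $s$.

In particular $V_0$ is $C$-small. By (6), $W\preceq I$ and $\tau\le1$, the sets $W\Gamma V_0$, $WV_1$ and $WV_2$ are $C\sqrt\tau$-small.

The same holds for $W\hat\Gamma_1V_0$ with high probability. Indeed,

$$\|W\hat\Gamma_1v\|_\Gamma\le\|v\|_{\hat\Gamma_1}\sup_{\|h\|\le1}\|W\Gamma^{1/2}h\|_{\hat\Gamma_1}.$$

By Lemma 1(a), the first factor is at most $C$ on $V_0$. The set $\{W\Gamma^{1/2}h:\|h\|\le1\}$ has radius $\|G\|_2$ and width at most $\|G\|_F$. By Lemma 1(a) and (6), the second factor is therefore at most $C(\|G\|_2+\|G\|_F/\sqrt N)\le C\sqrt\tau$.

For (b), condition also on group 1. The $2d$ vectors $W\hat\Gamma_1e_j$ and $We_j$ have $\Gamma$-norm at most $C\sqrt\tau$. Lemma 1(b) with $t=2\ell$ gives the first two constraints in (5). For the third, take a $1/2$-net of $V_2$ in the $W$-norm on each support of size $s$. This uses at most $(5d)^s\le e^{s\ell}$ points $z$. Apply Lemma 1(b) to each $Wz$ with $t=2s\ell$. Passing from the nets to $V_2$ costs a factor 2.

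For (c), rescale so that $L=1$. Then $v\in V_0$, $z'\in V_1$ and $z\in V_2$. The difference to be bounded equals

$$\big[W(\Gamma v-z-z')\big]^{\mathrm T}(\hat\Gamma_1-\Gamma)v+\big[W(\hat\Gamma_1v-z-z')\big]^{\mathrm T}(\hat\Gamma_2-\Gamma)v .$$

Both bracketed vectors range over $C\sqrt\tau$-small sets. The first set does not depend on group 1, and the second does not depend on group 2. By (7) and $N\ge n$, each term is at most $C\beta$.

We have used seven events, each failing with probability at most $2e^{-\ell}$. □

*Proof of Theorem 1.* Work on the event of Lemma 3 and let $\mu=\min\{1,\rho/\kappa\}$. Checking the cases $\rho\ge\kappa$ and $\rho<\kappa$ gives $\tau/\mu^2\le\Pi$. Hence

$$\beta/\mu\le\sqrt{\Pi s\ell/n}\le\gamma^2/\sqrt{C_2}. \tag{8}$$

Also $\Gamma+\kappa I\preceq2(\Sigma+\kappa I)\preceq(2/\mu)(\Sigma+\rho I)$, so Lemma 3(a) gives

$$W\succeq c\mu(\Sigma+\rho I)^{-1}. \tag{9}$$

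Consider an iteration in which $\|w_{t-1}-w_*\|\le R$. By (3), $\|(u_*)_{T^c}\|\le\|(w_*)_{T^c}\|\le R$. The vectors $w_*-w_{t-1}$ and $u_*$ are $2s$-sparse and $s$-sparse. Thus $(w_*,u_*)$ satisfies (4). It satisfies (5) by Lemma 3(b), so the program is feasible.

Let $(w,u)$ be the pair found. Put $v=w-w_*$ and write $u-u_*=z+z'$, with $z$ supported on $T$ and $z'$ supported outside $T$. Then

$$\|z'\|\le2R,\qquad \|v\|_1+\|z'\|_1\le6\sqrt sR .$$

Suppose that $\|v\|>R/4$, and let $p=\Gamma v-z-z'$. Apply Lemma 2 with $k=\lceil144^2s/\gamma^2\rceil$. The subtracted term is at most $72\sqrt{s/k}\,\|v\|\le\gamma\|v\|/2$. With (9) this gives

$$\|p\|_W\ge c\gamma\sqrt\mu\,\|v\|_{\Sigma+I}.$$

By (6) and $W\preceq I$, we have $\|z\|_W\le\|p\|_W+C\|v\|_\Gamma+\|z'\|$. The quantity $L$ of Lemma 3(c) is therefore at most $\|p\|_W+C\|v\|_{\Sigma+I}$. It follows that

$$\|p\|_W^2\ge c\gamma^2\mu L^2. \tag{10}$$

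On the other hand, $\hat\Gamma_2v-z-z'=q(w,u)-q(w_*,u_*)$, and both terms satisfy (5). Hence

$$\begin{aligned}(\hat\Gamma_1v-z-z')^{\mathrm T}W(\hat\Gamma_2v-z-z')&\le2\lambda(\|v\|_1+\|z'\|_1)+2\sqrt s\lambda\|z\|_W\\&\le4C_1\sigma\beta L .\end{aligned}$$

Combining this with (10) and Lemma 3(c),

$$c\gamma^2\mu L^2\le4C_1\sigma\beta L+C\beta L^2 .$$

By (8), the last term is at most half of the left side when $C_2$ is large. So

$$\|v\|\le L\le b:=C\sigma\gamma^{-2}\sqrt{\Pi s\ell/n}.$$

In either case $\|v\|\le\max\{R/4,b\}$.

Since $w_t$ is a best $s$-sparse approximation of $w$, we have $\|w_t-w'\|\le2\|w-w'\|$ for every $s$-sparse $w'$. In particular $\|w_t-w_*\|\le\max\{R/2,2b\}$.

Write $R_t=2^{-t}R_0$, and let $t_0$ be the first index, possibly infinite, with $R_{t_0}<4b$. By induction, $\|w_t-w_*\|\le R_t$ for $t\le t_0$. In every later iteration, (4) gives $\|w_t-w_{t-1}\|\le2R_{t-1}$. Hence $\|w_t-w_*\|\le5R_{t_0}\le20b$ for $t>t_0$. □

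For the lower bound, we hide the useful correlations behind irrelevant random factors. The information about $w_*$ then appears only as a small shift of a Wishart matrix. The next lemma bounds the effect of such a shift in total variation distance.

**Lemma 4.** *Let $F$ be an $M\times r$ standard Gaussian matrix with $r\ge2M$. For every fixed symmetric matrix $Q$,*

$$\mathrm{TV}(FF^{\mathrm T},FF^{\mathrm T}+Q)\le\sqrt{2/r}\,\|Q\|_* .$$

*Proof.* By the spectral decomposition and the triangle inequality, it suffices to treat $Q$ of rank one. By rotation invariance, take $Q=te_1e_1^{\mathrm T}$.

Write $A=FF^{\mathrm T}$ in blocks of sizes $1$ and $M-1$. The Schur complement $A_{11}-A_{12}A_{22}^{-1}A_{21}$ is $\chi^2_k$ with $k=r-M+1$, and it is independent of $(A_{12},A_{22})$ [Muirhead, 1982, Theorem 3.2.10]. Adding $Q$ shifts this variable by $t$ and leaves $(A_{12},A_{22})$ unchanged.

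For $k\ge2$ the $\chi^2_k$ density is unimodal and at most $1/\sqrt k$. Shifting a unimodal density by $t$ changes it in total variation by at most $|t|$ times its maximum. Finally $k\ge r/2$. □

*Proof of Theorem 2.* **The models.** Let $S=\{1,\dots,s\}$, $d'=d-s$ and $\theta=1/(4\sqrt s)$. For a step $0<\Delta\le\theta$ chosen below, let $w$ range over the vectors supported on $S$ with $w_i\in\{2\theta,2\theta+\Delta\}$. Then $\|w\|\le1$.

For $i\in S$, take independent Gaussian pairs $(\bar x_i,h_i)$ with

$$\mathrm{Var}\,\bar x_i=\theta/w_i\in[\tfrac13,\tfrac12],\qquad \mathrm{Var}\,h_i=1,\qquad \mathrm{Cov}(\bar x_i,h_i)=\tfrac12 .$$

Let $f\sim\mathcal N(0,I_r)$ be independent of them, where

$$r=\Big\lceil\min\Big\{\frac d{100\rho},\ \max\Big\{\frac d{100\Lambda},\,6N\Big\}\Big\}\Big\rceil .$$

The remaining clean features are

$$\bar x_{S^c}=B^{\mathrm T}h+A^{\mathrm T}f,\qquad B=\sqrt{\rho/d'}\,B_0,\qquad A=A_0/\sqrt r .$$

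Here $B_0\in\mathbb R^{s\times d'}$ and $A_0\in\mathbb R^{r\times d'}$ are standard Gaussian matrices, drawn once and shared by all instances. The noises are independent Gaussian variables with

$$\mathrm{Var}\,\epsilon_i=1-\theta/w_i\ \ (i\in S),\qquad \mathrm{Var}\,\epsilon_j=1\ \ (j\notin S),\qquad \mathrm{Var}\,\xi=1-\theta\textstyle\sum_iw_i .$$

Each triple $(w,B_0,A_0)$ defines a model (1), up to a normalization made below.

**Membership in the class.** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Let $m\ge s$, and suppose that $r$ and $d/\rho$ exceed a large constant times $m\log d$. Take $t^2=2m\log d+10$ and a union bound over sets of $m$ columns. With probability at least $7/8$, the following hold.

1. The matrix formed by stacking $B_0$ and $A_0$ has norm at most $2\sqrt{d'}$. After deleting any $m$ columns, its $s+r$ singular values are at least $\sqrt{d'}/2$.
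2. Every $m$-sparse $v$ satisfies $\|v\|/2\le\|Av\|\le2\|v\|$ and $\|Bv\|\le\|v\|$.

On this event, take $|U|\le m$ and a nonzero $v=(v_S,v_{S^c})$ supported on $U$. Put

$$\phi=(\phi_1,\phi_2)=\big(\tfrac12v_S+Bv_{S^c},\ Av_{S^c}\big).$$

By property 1 and $r\le d'/\rho$, there is an $a$ supported on $S^c\setminus U$ with $Ba=\phi_1$, $Aa=\phi_2$ and

$$\|a\|^2\le\frac4{d'}\Big(\frac{d'}\rho\|\phi_1\|^2+r\|\phi_2\|^2\Big)\le\frac{4\|\phi\|^2}\rho .$$

Then $a^{\mathrm T}\Sigma v=\|a\|_\Sigma^2=\|\phi\|^2$ and $\|a\|^2_{\Sigma+\rho I}\le5\|\phi\|^2$. Property 2 gives

$$\|v_{S^c}\|\le2\|\phi\|,\qquad \|v_S\|\le6\|\phi\|,\qquad \|v\|_\Sigma\le\|v_S\|+\|Bv_{S^c}\|+\|\phi_2\|\le9\|\phi\| .$$

So $\Sigma$ is $(m,\gamma_1,\rho)$-redundant for an absolute constant $\gamma_1$ that does not depend on $m$. Moreover $\Gamma_{jj}\le6$ and $\|\Gamma\|_2\le2+4\rho+4d'/r\le406\Lambda$.

Dividing all variables by 21 leaves $w$ unchanged and preserves redundancy with $\gamma_0=\gamma_1/441$. Take $m=m(s,\gamma_0)$. The hypothesis of the theorem gives the required lower bounds on $r$ and $d/\rho$. Thus, with probability at least $7/8$ over $(B_0,A_0)$, the rescaled models belong to $\mathcal G(\gamma_0,\rho,\Lambda)$ for all $w$. Rescaling does not affect total variation distances, so we continue with the original scale.

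**Neighbors are hard to distinguish.** Let $P_w$ be the law of the data, averaged over $(B_0,A_0)$ without conditioning. Let $w$ and $w'$ differ in one coordinate. By construction,

$$\mathrm{Cov}(x_S)=\mathrm{Cov}(h)=I,\qquad \mathrm{Cov}(x_S,h)=I/2,\qquad \mathrm{Cov}(x_S,y)=\theta\mathbf 1,\qquad \mathrm{Var}\,y=1 .$$

In the law of $(x_S,h,y)$, only $\mathrm{Cov}(h,y)=w_S/2$ depends on $w$. We can therefore generate these variables as

$$h=\tfrac12x_S+\tfrac{\sqrt3}2\,g_{1:s},\qquad y=\theta\mathbf 1^{\mathrm T}x_S+\tfrac{\sqrt{15}}4\,\nu_w^{\mathrm T}g .$$

Here $g\sim\mathcal N(0,I_{s+1})$ is independent of $x_S$. The unit vector $\nu_w$ has first $s$ coordinates $\frac4{\sqrt{45}}(w_S-\theta\mathbf 1)$ and a positive last coordinate. The first part has norm at most $0.3$, and hence $\|\nu_w-\nu_{w'}\|\le\Delta$.

Stack the $3N$ values of $h$ and $f$ as the rows of $H$ and $F$. Given $H$, $F$, the observed $x_S$ and the labels, the feature columns outside $S$ are independent with law $\mathcal N(0,Z+I)$, where

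$$Z=\frac\rho{d'}HH^{\mathrm T}+\frac1rFF^{\mathrm T}. \tag{11}$$

This conditional law does not involve $w$. It is therefore enough to compare the joint laws of the observed $x_S$, the labels and $Z$.

Suppose first that $6N\le d/(100\rho)$. Then $6N\le r\le C\max\{d/\Lambda,N\}$. Let $O$ be the plane rotation that takes $\nu_w$ to $\nu_{w'}$. The matrix $O-I$ has rank at most 2 and norm at most $\Delta$.

Couple the two models by replacing $g$ with $Og$ on the labeled instances. This preserves every $x_S$ and every label, and it changes $H$ to $H'=H+E$. The rows of $E$ lie in a fixed subspace of dimension at most 2, with projection $P$, and $\mathrm E\|E\|_F^2\le6n\Delta^2$. Also $\mathrm E\|HP\|_F^2$ and $\mathrm E\|H'P\|_F^2$ are at most $6N$. Since

$$H'H'^{\mathrm T}-HH^{\mathrm T}=E(H'P)^{\mathrm T}+(HP)E^{\mathrm T},$$

the Cauchy–Schwarz inequality bounds the expected nuclear norm of this difference by $12\Delta\sqrt{nN}$.

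The matrix $F$ is independent of all the coupled variables. Conditioning on them and applying Lemma 4 to $rZ$ gives

$$\mathrm{TV}(P_w,P_{w'})\le\sqrt{\frac2r}\cdot\frac{r\rho}{d'}\cdot12\Delta\sqrt{nN}\le C\Delta\sqrt{\frac n{\Pi-1}} .$$

In this case $\Pi\ge2$, so the bound is at most $C\Delta\sqrt{n/\Pi}$.

Suppose next that $6N>d/(100\rho)$. Then $\Pi\le1+600^2$. Reveal $H$ and $F$ to the estimator. Only the $3n$ labeled copies of $(g_{1:s},\nu_w^{\mathrm T}g)$ have a law that depends on $w$. Their covariances under $w$ and $w'$ have eigenvalues in $[0.7,1.3]$ and differ by at most $\Delta$ in Frobenius norm. The Kullback–Leibler divergence is thus at most $Cn\Delta^2$. By Pinsker's inequality, we again get $\mathrm{TV}(P_w,P_{w'})\le C\Delta\sqrt{n/\Pi}$.

**Conclusion of the proof.** Choose $\Delta=c\min\{s^{-1/2},\sqrt{\Pi/n}\}$, with $c$ small enough that $\Delta\le\theta$ and all these distances are at most $1/4$. Draw $w$ uniformly, and round each $\hat w_i$, $i\in S$, to the nearer of its two possible values. Each rounded coordinate is wrong with probability at least $(1-1/4)/2=3/8$, as in Assouad's lemma.

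The expected number of wrong coordinates is thus at least $3s/8$. So at least $s/8$ of them are wrong with probability at least $1/4$, and in that case $\|\hat w-w\|^2\ge s\Delta^2/32$. The model falls outside the class with probability at most $1/8$. Hence some model in the class has this error with probability at least $1/8$. All the models share the support $S$. □

## 6 Conclusion

We showed that sparse recovery from noisy features needs neither known noise levels nor duplicates, provided that the noise is uncorrelated across features and the clean features are redundant. In the ranges covered by Theorems 1 and 2, and at the constant redundancy strength $\gamma_0$, the minimax squared error is

$$\frac sn\Big(1+\frac d{N\rho^2}\min\Big\{\Lambda,\frac dN\Big\}\Big)$$

up to a factor $\log d$. A sequence of convex programs attains it.

Some gaps remain. We do not know whether the factor $\log d$ must multiply $\Pi$, and we have not determined the optimal dependence on $\gamma$. The algorithm needs redundancy of order $s/\gamma^2$, while order $2s$ suffices for identification.

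Our guarantee is uniform over supports, so it requires every feature to be correlated with many others. It does not cover banded covariances. It also does not cover exact duplicates, whose individual coefficients are not identifiable. In this respect it complements density correction. If the clusters are known and their centers are redundant, Algorithm 1 can be run on the cluster means. It then applies even when clusters have one member or the noise within a cluster is correlated. Sharp rates that depend on the particular support are a natural next problem.
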